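# Understanding the Softmax Bottleneck in Cross-Entropy: A Dichotomy of One and Two Softmaxes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much cross-entropy a single softmax layer can lose against a mixture of softmaxes. On a vocabulary of size $V$, a softmax of width $V^\omega$ fits every distribution within $(1-\omega)\ln V+O(1)$ nats. We show that the constant $1-\omega$ cannot be improved even for mixtures of **two** softmaxes of **constant** width, one of which is uniform. Further components matter much less: every mixture of constant size with polynomially bounded parameters is approximated by the uniform distribution mixed with one softmax of width $V^{o(1)}$. For binary sequences of length $T$, we give two models of logit rank at most 10 whose mixture is $\Omega(T)$ nats from every model of logit rank $2^{T/180}$. Both lower bounds rest on the observation that the soft value function of one later token can destroy the structure of a simple score.

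## 1 Introduction

A language model predicts a token by applying a softmax to inner products of $r$-dimensional embeddings. Its matrix of log-probabilities therefore has rank at most $r+2$. Yang et al. (2018) named this restriction the *softmax bottleneck*. They proposed mixtures of softmaxes as a remedy and obtained lower perplexity.

However, high rank only excludes an *exact* fit, and models are trained and judged by cross-entropy. A high-rank target might be almost matched by a slightly wider softmax. Parthiban et al. (2021) questioned empirically whether rank explains the gains of mixtures, and Godey and Artzi (2026) showed that the rank constraint does not limit top-1 predictions. This line of work leaves a basic question open:

> *In cross-entropy, can a moderately wider softmax always replace a mixture of softmaxes?*

Our approach comes from preference learning. Shi et al. (2025) separate RLHF from DPO on a two-token task where the reward is sparse, but the first token's logit absorbs a soft value function and becomes dense. A mixture of softmaxes has the same form, with the component index as the second token. We use that token to destroy low rank.

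**Our contributions.** The lower bounds are unconditional and allow the competitor arbitrary embeddings of any norm.

| Target | Competitor | Worst-case excess cross-entropy |
|---|---|---|
| Two softmaxes, constant width | One softmax, width $V^\omega$ | $(1-\omega)\ln V$, up to $\varepsilon\ln V$ |
| Constantly many softmaxes, constant width | Two softmaxes, width $V^{o(1)}$ | At most $\varepsilon$ |
| Two binary sequence models, logit rank $\le10$ | Logit rank $2^{T/180}$ | $\Theta(T)$ |

- For a *single token* (Section 3), two narrow softmaxes can be as hard for one softmax as an arbitrary distribution. Allowing the competitor a uniform component removes the polynomial cost.
- For *many tokens* (Section 4), low logit rank is not preserved, even approximately, by mixing two models.

## 2 Preliminaries

**Notation.** Let $U$ be the uniform distribution and $\operatorname{avg}$ the uniform average. For a function $L$ on a finite set, write $\|L\|_1=\operatorname{avg}|L|$. The norm $\|\cdot\|$ is Euclidean. The *rank* of a function of $(x,y)$ is the least $r$ for which it equals $\langle h(x),w(y)\rangle$ with $h,w$ in $\mathbb R^r$.

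**Softmaxes and mixtures.** A *softmax of width $r$* is a model
$$Q(y\mid x)\propto\exp\big(\langle h(x),w(y)\rangle+b(y)\big),\qquad y\in[V],\quad h(x),w(y)\in\mathbb R^r.$$
A *mixture* is $\sum_{i\le K}\lambda_i(x)P_i(y\mid x)$, where each $P_i$ is a softmax.

**Performance metric.** For a target $P$ and a context distribution $\mu$, let
$$\mathcal L(Q)=\mathbb E_{x\sim\mu,\,y\sim P(\cdot\mid x)}[-\ln Q(y\mid x)],\qquad \operatorname{Gap}(Q)=\mathcal L(Q)-\mathcal L(P)=\mathbb E_x\mathsf{KL}(P\|Q).$$

**A mixture as a soft value function.** Let $S$ be a softmax of width $d$. Give a two-token response $(y,c)\in[V]\times\{0,1\}$ the reward
$$r^\star(x,y,c)=c\cdot\ln\big(\tfrac{1-\alpha}{\alpha}VS(y\mid x)\big),$$
which has rank at most $d+2$. With a uniform reference policy and unit KL regularization, the optimal policy is proportional to $e^{r^\star}$. Its first-token logit is the soft value $\ln(1+e^{r^\star(x,y,1)})$, and its first token has law $\alpha U+(1-\alpha)S$. Both of our hard targets are such mixtures with $U$.

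**Logit rank** (Golowich et al., 2025a). For an autoregressive model on $\{0,1\}^T$, let $\ell(z)$ be the log-odds of the next bit after the prefix $z$. For each $t$, form the matrix $\ell(hf)$ indexed by histories $h\in\{0,1\}^t$ and continuations $f$. The *logit rank* is the largest rank of these matrices.

## 3 Single Token: Performance Gap Induced by One Hidden Bit

**A baseline for every target.** We start with a bound that uses no structure.

**Proposition 1.** *For every $P$ of full support and every $1\le r\le V$, some softmax of width $r$ has $\operatorname{Gap}\le\ln\lceil V/r\rceil$.*

To see this, split the vocabulary into $r$ groups of size at most $\lceil V/r\rceil$. Give each group its true mass, spread uniformly. Then $Q\ge P/\lceil V/r\rceil$.

**One softmax against two.** Our main result shows that this baseline is asymptotically optimal.

**Theorem 2.** *Fix $\alpha\in(0,1)$, $\omega\in[0,1)$ and $0<\varepsilon<(1-\omega)/2$. For all large $V$, there are a distribution $\mu$ on $\mathrm{poly}(V)$ contexts and a softmax $S$ of width $O(\varepsilon^{-4})$ such that $P=\alpha U+(1-\alpha)S$ satisfies*
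$$\mathcal L(P)\le\big(\alpha+(1-\alpha)(\omega+\varepsilon)\big)\ln V+3,$$
*while every softmax $Q$ of width at most $V^\omega$ satisfies*
$$\mathcal L(Q)\ge(1-\varepsilon)\ln V.$$
*In particular, $\operatorname{Gap}(Q)\ge\big((1-\alpha)(1-\omega)-2\varepsilon\big)\ln V-3$.*

Taking $\alpha$ and $\varepsilon$ small matches Proposition 1 at every $\omega$. For any $\delta>0$, the two ends of the trade-off read as follows.

- Some constant-width mixture has perplexity at most $V^\delta$, while every softmax of width $V^{\delta/2}$ has perplexity at least $V^{1-\delta}$.
- Some constant-width mixture beats every softmax of width $V^{1-\delta}$ by a factor $V^{\Omega(1)}$ in perplexity.

**Remark 1.** The model $S$ concentrates on the words in a thin slab around a hyperplane, by giving very negative logits to all other words. The uniform component charges the competitor for such logits. A low-rank logit of small average size can locate a thick slab, but not the thin slab inside it. The proof is in Appendix A.2.

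**Two softmaxes against many.** The charge for negative logits disappears once the competitor has its own uniform component.

**Theorem 3.** *Fix $K,d,c$ and $\varepsilon>0$. Let $P$ be a mixture of $K$ softmaxes of width $d$ whose embedding entries, biases and log-weights are at most $V^c$ in absolute value. For large $V$ and every $\mu$, there are $\eta\in(0,1)$ and a softmax $Q$ of width*
$$\exp\big(\sqrt{\ln V}\,(\ln\ln V)^{O(1)}\big)$$
*such that $\operatorname{Gap}\big(\eta U+(1-\eta)Q\big)\le\varepsilon$.*

**Remark 2.** The logit of $Q$ selects the dominant component with a low-rank selector that occasionally fails. The uniform component pays for the failures. The proof is in Appendix A.3.

**Concluding remarks.** The second component can be worth nearly linear width, whereas any fixed number of further components is worth only $V^{o(1)}$. The direction of the divergence matters. In Theorem 2 we have $\mathsf{KL}(S\|P)\le\ln\frac1{1-\alpha}$, so the gap concerns likelihood training and does not carry over to the regularized RL value.

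## 4 Many Tokens: Performance Gap Induced by Limited Logit Rank

With a binary vocabulary, a single step has no bottleneck. The relevant restriction is logit rank, which underlies the learning guarantees of Golowich et al. (2025b). Theorem 2 does not apply directly, because an autoregressive model normalizes after every token. The separation nevertheless persists.

**Theorem 4.** *For all large $T$, there is a model $S$ on $\{0,1\}^T$ of logit rank at most 10 such that every model $Q$ of logit rank at most $2^{T/180}$ satisfies*
$$\mathsf{KL}\big(\tfrac12U+\tfrac12S\,\big\|\,Q\big)\ge T/270.$$

**Remark 3.** Both bounds are optimal up to the constants. Every distribution of full support has logit rank at most $2^T$, and is within $T\ln2$ nats of $U$. The proof is in Appendix A.4.

**Comment on token order.** If the component index is written as the first token, the joint model has logit rank at most 10. If it is written last, the first $T$ tokens follow the mixture, and Theorem 4 applies. Moving one token can therefore raise the required rank from constant to exponential.

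## 5 Related Work

The closest work is Yang et al. (2018), whose argument concerns exact rank. Kanai et al. (2018) and Ganea et al. (2019) study other output nonlinearities, and the latter relate the best cross-entropy to a maximum-entropy problem. Chang and McCallum (2022) identify multi-modal distributions that given word embeddings cannot express. We know of no earlier super-polynomial width separation between mixtures and single softmaxes in cross-entropy, with all embeddings free.

The idea of spoiling structure through a later token's value function is due to Shi et al. (2025), who prove it for sparsity. Our hard targets are related to the integer inner-product matrices of Hatami, Hosseini and Lovett (2020), which have constant sign-rank and very small discrepancy. Discrepancy controls bounded approximators, while cross-entropy bounds negative logits only on average. We handle this with the change of basis of Lewis (1978), and use high moments to reach the exact exponent.

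Theorem 3 uses probabilistic rank (Alman and Williams, 2017) and Chinese remaindering in the style of Beame, Cook and Hoover (1986).

## 6 Conclusion

A wider softmax cannot replace a mixture in cross-entropy. At width $V^\omega$, the worst loss against two constant-width components is essentially the worst loss against any target.

Our results have two limitations. 1) They are asymptotic worst-case statements, and do not show that natural language contains such targets. 2) Theorem 3 concerns representation only, and we do not know whether its width is optimal.

## Appendix A: Omitted Proofs

### A.1 A change of basis

**Lemma 1** (Lewis, 1978). *Let $E$ be an $m$-dimensional space of functions on a finite set, containing the constants. There are nonzero vectors $v(y)\in\mathbb R^m$ such that, with $\bar v=v/\|v\|$,*
$$\sum_y\bar v(y)v(y)^\top=I,\qquad\sum_y\|v(y)\|=m,\qquad L(y)=\sum_zL(z)\langle\bar v(z),v(y)\rangle\quad\text{for all }L\in E.$$

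*Proof.* Let $v(y)$ list the values of a basis of $E$ at $y$. It is nonzero because $1\in E$. Among bases with $\sum_y\|v(y)\|=m$, take one of largest absolute determinant relative to a fixed basis, which exists by compactness.

For every matrix $M$, the ratio $\det(I+sM)/\big(\sum_y\|(I+sM)v(y)\|\big)^m$ is stationary at $s=0$. Hence $\operatorname{tr}M=\sum_y\bar v(y)^\top Mv(y)$, which gives the first identity. The second is its trace. The third follows by writing $L(y)=\langle u,v(y)\rangle$. ∎

### A.2 Proof of Theorem 2

Throughout, $V$ is sufficiently large. Let $C$ be the least even integer with $C\ge10/\varepsilon$, and set
$$\xi=\varepsilon/10,\qquad D=C+\lceil C/\xi\rceil,\qquad R=V^\xi\ln V,\qquad\tau=V^{\omega+\varepsilon-1}.$$
Then $D=O(\varepsilon^{-2})$ and $1/V\le\tau\le1/R$. We use contexts in $\mathbb R^D$ and discretize them in the last step.

**Step 1: Construction.** Choose unit vectors $u_1,\dots,u_V\in\mathbb R^D$, each at distance at least $V^{-\xi}$ from the span of any $C-1$ others. Independent uniform vectors work. Each of the at most $V^C$ requirements fails with probability $O(V^{-\xi(D-C+1)})$, and $\xi(D-C+1)>C$.

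Let $\gamma=N(0,I_D)$ and $t_y=R\langle x,u_y\rangle$. Under $x\sim\gamma$:

> (★) Given any $C-1$ or fewer of the other variables $t_z$, the variable $t_y$ is Gaussian with standard deviation at least $\ln V$.

Let $p$ be the density of $N(0,\tau^2)$, and define
$$Z(x)=\operatorname{avg}_yp(t_y),\qquad S(y\mid x)=\frac{p(t_y)}{VZ(x)}.$$
The logit $-t_y^2/(2\tau^2)$ is a multiple of $\langle x\otimes x,u_y\otimes u_y\rangle$, so $S$ has width $D^2$.

Let $\bar Z=\mathbb E_\gamma Z=(2\pi(R^2+\tau^2))^{-1/2}\ge1/(3R)$. The context distribution is $\mu=(Z/\bar Z)\gamma$.

**Step 2: The target has small loss.** Separating diagonal and off-diagonal terms and using (★),
$$\mathbb E_\gamma Z^2\le\bar Z\Big(\frac{p(0)}V+\frac1{\sqrt{2\pi}\ln V}\Big)\le\bar Z.$$
Therefore $\mathbb E_\mu Z\le1$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies
$$\mu(\mathcal A)\le\sqrt{3R\,\gamma(\mathcal A)}.\tag{1}$$

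If $x\sim\mu$ and $y\sim S(\cdot\mid x)$, the joint law is $\gamma(dx)p(t_y)/(V\bar Z)$. So $y$ is uniform, and given $y$, the variable $t_y$ is a centered Gaussian of variance at most $\tau^2$. By Jensen's inequality,
$$\mathbb E[-\ln S(y\mid x)]\le\ln V+\ln\mathbb E_\mu Z+\ln(\tau\sqrt{2\pi})+\tfrac12\le\ln(V\tau)+\tfrac32.$$
Mixing two distributions adds at most $\ln2$ to their weighted entropy. This proves the bound on $\mathcal L(P)$ with additive constant $2.2$.

**Step 3: Splitting the thin slab.** Let $\varphi$ be the density of $N(0,R^{-2})$, which describes a thicker slab. The Fourier transforms $\hat p(\lambda)=e^{-\tau^2\lambda^2/2}$ and $\hat\varphi(\lambda)=e^{-\lambda^2/(2R^2)}$ satisfy
$$0\le\hat p-\hat\varphi\le\min\{\hat p,\ \lambda^2/(2R^2)\}.$$
Write $p-\varphi=f+g$, where $f$ carries the frequencies $|\lambda|\le1$ and $g$ carries the rest. Fourier inversion and Plancherel's identity give
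$$\sup|f|\le R^{-2},\qquad\sup|g|\le1/\tau,\qquad\int g^2\le1/\tau.\tag{2}$$
For any Gaussian $t$ with standard deviation at least $\ln V$, inversion also gives
$$|\mathbb Eg(t)|\le\frac1{2\pi}\int_{|\lambda|>1}\hat p(\lambda)e^{-\lambda^2(\ln V)^2/2}\,d\lambda\le e^{-(\ln V)^2/2}/\tau.\tag{3}$$

**Step 4: The competitor cannot see $g$.** Fix $Q$ of width at most $V^\omega$. Let $E\subset\mathbb R^V$ be spanned by the coordinates of its word embedding, its bias and the constants. Then $m=\dim E\le3V^\omega$.

Take $v$ from Lemma 1, and put
$$\rho=\frac{m\ln V}V,\qquad G=\{y:\|v(y)\|\le\rho\}.$$
Then $|G^c|\le V/\ln V$ and $\rho/\tau\le3V^{-\varepsilon}\ln V\le1$.

For $z\in[V]$, define
$$X_z=\sum_{y\in G}A_y\,g(t_y),\qquad A_y=\langle\bar v(z),v(y)\rangle.$$
On $G$ we have $|A_y|\le\rho$. Lemma 1 also gives $\sum_{y\in G}A_y^2\le\rho\sum_yA_y^2/\|v(y)\|=\rho$. Hence $\sum_{y\in G}|A_y|^k\le\rho^{k-1}$ for all $k\ge2$.

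Expand $\mathbb E_\gamma X_z^C$ over $C$-tuples of words, and partition the positions of each tuple by equality of words.

- If some word occurs exactly once, condition on the variables of the other words. By (★), (2) and (3), the term is at most $(\rho/\tau)^Ce^{-(\ln V)^2/2}$ in absolute value. There are at most $V^C$ such terms.
- Otherwise the partition has at most $C/2$ blocks. By (★), the distinct variables have joint density at most 1. By (2), $\int|g|^k\le\tau^{-(k-1)}$ for $k\ge2$. After summing over words, a block of size $k$ contributes a factor at most $(\rho/\tau)^{k-1}$. So each such partition contributes at most $(\rho/\tau)^{C/2}$.

There are at most $C^C$ partitions. Markov's inequality and a union bound give
$$\gamma\big(\max_z|X_z|>R^{-2}\big)\le VR^{2C}\Big(C^C(\rho/\tau)^{C/2}+V^Ce^{-(\ln V)^2/2}\Big)\le V^{1-0.3\varepsilon C+o(1)}\le V^{-2+o(1)}.$$

Call $x$ *good* if
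$$\max_z|X_z|\le R^{-2},\qquad Z(x)\ge\frac1{R\ln V},\qquad S(G^c\mid x)\le\frac1{\sqrt{\ln V}}.$$
Under $\mu$, the first condition fails with probability $o(1)$ by (1). The second fails with probability at most $3/\ln V$, by the definition of $\mu$. The third fails with probability at most $1/\sqrt{\ln V}$, by Markov's inequality and the uniformity of $y$ in Step 2. Thus $\mu(\text{good})=1-o(1)$.

**Step 5: The loss at a good context.** For $L\in E$, Lemma 1 gives
$$\sum_{y\in G}g(t_y)L(y)=\sum_zL(z)X_z.$$
Let $\pi_0(y)=\mathbf 1_G(y)\varphi(t_y)/Z(x)$. At a good $x$, this identity and the bound on $f$ in (2) imply
$$\Big|\sum_{y\in G}S(y\mid x)L(y)-\operatorname{avg}(\pi_0L)\Big|\le\frac{2R^{-2}}{Z(x)}\|L\|_1\le\alpha\|L\|_1.\tag{4}$$
Taking $L=1$ shows that $\operatorname{avg}\pi_0\le2$. Also $0\le\pi_0\le M:=R^2\ln V$.

Now take $L=\ln(VQ(\cdot\mid x))\in E$, so that $\operatorname{avg}e^L=1$ and $L\le\ln V$. The pointwise inequalities $L\le\ln M+e^L/M$ and $L+|L|\le2e^L$ yield
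$$\operatorname{avg}(\pi_0L)\le2\ln M+1,\qquad\operatorname{avg}L\le2-\|L\|_1.$$
Words outside $G$ contribute at most $\sqrt{\ln V}$ to $\mathbb E_SL$. Combining these bounds with (4),
$$\mathbb E_{y\sim P(\cdot\mid x)}L\le\alpha(2-\|L\|_1)+(1-\alpha)\big(2\ln M+1+\alpha\|L\|_1+\sqrt{\ln V}\big)\le(0.4\varepsilon+o(1))\ln V.$$
The loss at $x$ equals $\ln V-\mathbb E_PL$, and the loss at every context is nonnegative. Hence $\mathcal L(Q)\ge(1-0.4\varepsilon-o(1))\ln V$.

**Step 6: Finitely many contexts.** If $\|x\|\le\ln V$, round its coordinates to multiples of $V^{-5}$. Otherwise replace $x$ by 0. This leaves $V^{O(D)}$ contexts, and by (1) the second case has probability $o(1/\ln V)$.

Rounding changes each logit of $S$ by at most $1/V$, and hence each probability by a factor in $[e^{-2/V},e^{2/V}]$. So $\mathcal L(P)$ changes by $o(1)$. A softmax on rounded contexts is also a softmax on the original contexts, with the same space $E$. Since $-\ln Q\ge0$, the pointwise bound of Step 5 survives up to a factor $1-o(1)$. ∎

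### A.3 Proof of Theorem 3

A *probabilistic polynomial* of error $\delta$ for a Boolean function is a random real polynomial that equals the function at each input with probability at least $1-\delta$. We use two known results for functions of $n$ bits.

- Every symmetric function has one of degree $O(\sqrt{n\log(1/\delta)})$ (Alman and Williams, 2015).
- OR has one of degree $O(\log n\log(1/\delta))$ (Beigel et al., 1991; Tarui, 1993).

Recall that rank is subadditive, and submultiplicative under entrywise products.

**Lemma 2.** *Let $t(x,y)=\langle a(x),b(y)\rangle\ne0$, where $a,b$ are integer vectors of fixed dimension $d'$ with $\mathrm{poly}(V)$-bounded entries. Let $\delta=\Omega(1/\ln V)$. There is a random function of rank $\exp(\sqrt{\ln V}(\ln\ln V)^{O(1)})$ that equals $\mathbf 1[t>0]$ at each $(x,y)$ with probability at least $1-\delta$. Each realization takes finitely many values.*

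*Proof.* By Chebyshev's estimates, we can choose $n=\Theta(\ln V)$ so that the product $N$ of the primes up to $n$ satisfies $N\ge8\max|t|$ and $\log N=O(n)$. There are integers $c_p$ with $1/N\equiv\sum_pc_p/p\pmod1$. Thus, for $0\le j\le\log_2N$,
$$u_j:=2^jt/N\equiv\sum_p\operatorname{frac}(2^jc_pt/p)\pmod1.$$
Truncate each fractional part to $\lceil\log_2(32n)\rceil$ bits, and call the sum $\theta_j$. It is within $1/32$ of $u_j$ modulo 1. There are $n^{O(1)}$ bits in total. Each depends on $x$ only through $a(x)\bmod p$, so it has rank at most $n^{d'}$.

*Flag* $j$ if $\theta_j$ is at distance at least $1/8$ from the integers. We have $|u_0|\le1/8$. If $|u_j|\le5/16$ and $j$ is not flagged, then $|u_j|<5/32$, so $|u_{j+1}|<5/16$. Since $|t|\ge1$, some $j$ is flagged. At the first such $j$ we have $3/32\le|u_j|\le5/16$, so $t>0$ exactly when $\operatorname{frac}(\theta_j)<1/2$. Therefore
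$$\mathbf 1[t>0]=\sum_j\mathbf 1\big[j\text{ flagged},\ \operatorname{frac}(\theta_j)<\tfrac12\big]\cdot\mathbf 1[\text{no earlier flag}].$$

The number $\theta_j$ is determined by the count of ones in each of its $O(\log n)$ bit positions. It is therefore determined by $O(\log^2n)$ symmetric Boolean functions, and any function of $\theta_j$ is a polynomial of degree $O(\log^2n)$ in them.

Replace these symmetric functions, and the ORs of earlier flags, by probabilistic polynomials of error $\delta/\mathrm{poly}(n)$. By a union bound, the total error is at most $\delta$. The result is a polynomial of degree $\Delta=\sqrt n(\log n)^{O(1)}$ in the original bits, so its rank is $n^{O(\Delta)}$. ∎

**Selecting the dominant component.** Fix a small $\eta$ with $1/\eta$ an integer. Each $f_i=\ln(\lambda_iP_i)$ is an inner product in dimension $d+2$ with $\mathrm{poly}(V)$-bounded entries. Round these entries to a grid of mesh $1/\mathrm{poly}(V)$, obtaining $\tilde f_i$ with $|\tilde f_i-f_i|\le\eta$.

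Let $s(x,y)$ be the vector of the constantly many comparisons
$$\mathbf 1[\tilde f_i-\tilde f_j\ge k\eta],\qquad i,j\le K,\quad|k|\le k_0:=\lceil\eta^{-1}\ln(K/\eta)\rceil.$$
It determines an index $i(s)$ maximizing $\tilde f_i$. Round each difference $\tilde f_j-\tilde f_{i(s)}$ down to a multiple of $\eta$, and discard those below $-k_0\eta$. Let $\kappa(s)\in[0,\ln K]$ be the log-sum-exp of the rest. The discarded exponentials sum to at most $\eta$, so
$$|f_{i(s)}+\kappa(s)-\ln P|\le4\eta.\tag{5}$$
For Boolean vectors that never occur, set $i=1$ and $\kappa=0$.

Clearing denominators, doubling and adding 1 puts each comparison in the form of Lemma 2. By averaging, fix a realization $\hat s$ for which $e(x):=P(\hat s\ne s\mid x)$ satisfies $\mathbb E_\mu e(x)\le\eta/\ln V$.

**The competitor.** For a Boolean vector $\sigma$, let $\chi_\sigma$ be its multilinear indicator polynomial. Define
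$$L=\sum_\sigma\chi_\sigma(\hat s)\big(f_{i(\sigma)}+\kappa(\sigma)\big)-B\sum_a\hat s_a^2(1-\hat s_a)^2.$$
This is a constant-degree polynomial in constantly many functions of the stated rank, so it has the stated rank too.

The $f_i$ are bounded and $\hat s$ takes finitely many values. We can therefore choose $B$ so that $L\le-2\ln V$ whenever $\hat s$ is not Boolean. Whenever $\hat s$ is Boolean, correct or not, we have $e^L\le KP$. Together with (5), this gives
$$\sum_ye^{L(x,y)}\le e^{4\eta}+Ke(x)+1/V.$$

Let $Q\propto e^L$ and $P'=\eta U+(1-\eta)Q$. Where $\hat s=s$, we have $\ln(P/P')\le10\eta+Ke(x)+1/V$. Elsewhere, $\ln(P/P')\le\ln(V/\eta)$. Hence $\operatorname{Gap}(P')\le11\eta+o(1)$, and it suffices to take $\eta\le\varepsilon/12$. ∎

### A.4 Proof of Theorem 4

**Step 1: Construction.** Let $n=\lfloor(T-3)/89\rfloor\ge T/90$, $q=2^n$ and $A=q^{14}$. A string lists, in binary with the most significant bit first,
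$$a\in\{0,\dots,A-1\}^5,\qquad y\in\{1,\dots,q\}^4,\qquad b\in\{0,\dots,8qA-1\},$$
where $y_i$ is stored as $y_i-1$. Any remaining bits are uniform. Put
$$t_y(a)=a_0+\sum_{i=1}^4a_iy_i<8qA.$$

Under $S$, the numbers $a$ and $y$ are uniform. A prefix of $b$ specifies a dyadic interval $I$ of integers, whose center is a half-integer. The next bit has log-odds $2n\,(t_y(a)-\operatorname{center}(I))$.

Across any cut, each number in this expression is a history part plus a continuation part. Every column of the logit matrix is then a combination of ten functions of the history: the constant, the eight history parts of $a_1,\dots,a_4,y_1,\dots,y_4$, and the sum of all terms involving only the history. So $S$ has logit rank at most 10.

Let $S^\circ$ be the version of $S$ in which $b=t_y(a)$ exactly. All log-odds for bits of $b$ have magnitude at least $n$. Hence $S\ge(1-Te^{-n})S^\circ$ pointwise, and each bit of $b$ has conditional entropy $o(1)$ under $S$.

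**Step 2: The targets are nearly orthogonal.** Fix $7n\le j<8n$, and consider bit $j+1$ of $b$. A *cell* $c=(y,I)$ specifies $y$ and the first $j$ bits of $b$. Put $p=|I|/A=8q/2^j$, so that
$$p^2\ge1/A,\qquad p\le8q^{-6}.$$
Every coefficient of $t_y$ is a positive integer. Therefore $\Pr_a[t_y(a)\in I]\le p$, even after conditioning on one coordinate of $a$.

Let $\psi_c(a)$ be $+1$ if $t_y(a)$ is in the upper half of $I$, $-1$ if it is in the lower half, and 0 otherwise. We claim that the Gram matrix $\Gamma_{cc'}=\mathbb E_a\psi_c\psi_{c'}$ satisfies
$$\|\Gamma\|_{\rm op}\le2p.\tag{6}$$

Diagonal entries are at most $p$. Distinct cells with the same $y$ have disjoint supports.

For $y'\ne y$, choose $i$ with $y_i\ne y_i'$. Partition the range of $a$ into maximal progressions whose step increases $a_i$ by 1 and decreases $a_0$ by $y_i'$. On each progression, $t_{y'}$ is constant and $t_y$ moves by the nonzero step $y_i-y_i'$.

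If neither endpoint has $t_y\in I$, the progression misses $I$ or crosses it completely. In that case $\psi_c$ sums to at most 1 in absolute value along it. Otherwise the sum is at most $|I|$ in absolute value.

An endpoint has $a_i\in\{0,A-1\}$, or has $a_0$ among its $q$ smallest or $q$ largest values. So endpoints make up a fraction at most $4q/A$ of all $a$. Endpoints with $t_y\in I$ make up a fraction at most $4qp/A$. Each progression meets the support of only one cell $(y',I')$, so
$$\sum_{I'}|\Gamma_{c,(y',I')}|\le\frac{4q}A(1+|I|p)\le8qp^2.$$
Every absolute row sum of $\Gamma$ is thus at most $p+8q^5p^2\le2p$, which proves (6).

**Step 3: The competitor cannot predict this bit.** Let $Q$ have logit rank at most $2^{T/180}\le\sqrt q$. Let $L_a(c)$ be its log-odds for this bit. Cutting after $a$ shows that all functions $L_a$ lie in one space of dimension $m\le\sqrt q+1$ containing the constants.

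Apply Lemma 1, and set
$$\rho=q^{-2}2^{-j},\qquad G=\{c:\|v(c)\|\le\rho\},\qquad\zeta(a)=2^j\Big\|\sum_{c\in G}\psi_c(a)v(c)\Big\|.$$
Let $e(a)=S^\circ(c\notin G\mid a)$. We have $\sum_{c\in G}\|v(c)\|^2\le\rho m$ and $|G^c|\le m/\rho$, and each cell has probability at most $p/q^4$ under $S^\circ$. With (6), this gives
$$\mathbb E\zeta^2\le4^j\cdot2p\cdot\rho m=\frac{16m}q,\qquad\mathbb Ee\le\frac m\rho\cdot\frac p{q^4}=\frac{8m}q.\tag{7}$$

Encode the bit as $s\in\{\pm1\}$. There are $q^42^j$ cells, so the last identity in Lemma 1 implies
$$\mathbb E_{S^\circ}[sL_a(c)\mathbf 1_G(c)\mid a]=q^{-4}\sum_{c\in G}\psi_c(a)L_a(c)\le\zeta(a)\|L_a\|_1.$$

The loss of log-odds $L$ on the bit $s$ is $\ln2+\ln\cosh(L/2)-sL/2\ge0$. Put $u=\|L_a\|_1/2$, and condition on $a$, which is uniform under both components.

- Under $U$, the expected loss is at least $\ln2+\ln\cosh u$, by Jensen's inequality.
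- Under $S^\circ$, it is at least $(1-e(a))\ln2-\zeta(a)u$, by discarding the cells outside $G$.

For $0\le\zeta\le1$,
$$\sup_u(\zeta u-\ln\cosh u)=\mathsf{KL}\big(\mathrm{Ber}(\tfrac{1+\zeta}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le\zeta^2.$$
So the loss under $\frac12U+\frac12S^\circ$, given $a$, is at least $\ln2-\zeta(a)^2-e(a)$. This also holds when $\zeta(a)>1$, since the bound is then negative.

By (7) and $S\ge(1-o(1))S^\circ$, the expected loss on this bit under $P=\frac12U+\frac12S$ is at least $\ln2-o(1)$, uniformly in $j$.

**Step 4: Summing over bits.** On the $n$ bits considered, $Q$ incurs loss at least $n(\ln2-o(1))$. Revealing the component reduces entropy by at most $\ln2$. So under $P$, the entropy of these bits given the preceding ones is at most $\ln2+n(\frac12\ln2+o(1))$.

Every other term in the chain rule for KL divergence is nonnegative. Therefore
$$\mathsf{KL}(P\|Q)\ge\big(\tfrac12\ln2-o(1)\big)n\ge n/3\ge T/270.\qquad∎$$
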